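# Jackknife analysis of Lasso under ultra-sparse conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the variables selected by the Lasso change when a few observations are deleted. The sensing matrix is Gaussian, the support size is fixed, and the sample size $M\sim\alpha\log N$ is too small to avoid false positives. We prove that deleting a single observation replaces a nonvanishing fraction of the false positives, and we determine this fraction through a scalar equation. We then consider all ways of deleting at most $k$ observations and find a sharp threshold. For Gaussian noise, every false positive can be removed by such a deletion if $\alpha<2k(k+1)$, while polynomially many survive all of them if $\alpha>2k(k+1)$. We give the exact exponents of the numbers of variables selected by all of these fits and by at least one. Unlike the support recovery threshold, the new threshold depends on the tail of the noise.

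## 1 Introduction

A common way to judge a selected model is to delete an observation, fit again, and see which variables remain. One observation among many is expected to have little effect, and fast approximations of cross-validation are built on this expectation.

Consider the linear model $y=Ax^0+\xi$, where $A\in\mathbb R^{M\times N}$ and the support $S$ of $x^0$ has $d$ elements. For a set $D$ of deleted observations, the Lasso estimator and its set of false positives are

$$
\hat x^D=\arg\min_x\Big(\frac12\sum_{\mu\notin D}(y-Ax)_\mu^2+M\lambda\|x\|_1\Big),\qquad F^D=\operatorname{supp}(\hat x^D)\setminus S .
$$

We write $F=F^\emptyset$. Okajima, Meng, Takahashi and Kabashima (2023) studied the full-data fit in the *ultra-sparse* case $d=O(1)$. Using the replica method, they found that for $M=\alpha\log N$ false positives are unavoidable below a constant $\alpha_C$. Their analysis concerns one fit, and so does not say whether these false positives are reproducible.

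This scaling gives a particular reason to doubt it. The largest of $N$ standard Gaussian correlations vary on the scale $1/\sqrt{\log N}$. Deleting one observation moves each of them by about $1/\sqrt M$. The two scales agree exactly when $M$ is of order $\log N$.

### 1.1 Contributions

We describe the joint behavior of the sets $F^D$ for $\alpha<\alpha_C$.

- We locate the Lasso residual, whose length is of order $\sqrt M$, to within a bounded distance of an oracle vector (Section 2.1, Proposition 1).
- We find the limiting fraction of false positives that survive a given deletion. It is less than one even for a single observation (Section 2.2, Theorem 1).
- We find the sharp threshold for $k$ deletions to be able to remove any false positive. We also find the exponents of the intersection and the union of all leave-$k$-out selections (Section 2.3, Theorem 2).
- We deduce the range of $\alpha$ in which intersecting these selections recovers $S$. This range is bounded above as well as below (Section 2.3, Corollary 1).

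None of the proofs uses the replica method.

### 1.2 Related Work

**Support recovery.** Sharp conditions for the absence of false positives go back to Wainwright (2009) and Dossal et al. (2012). We take two ideas from Okajima et al. (2023): conditioning on $(A_S,y)$, and describing the true variables by an oracle Lasso with an enlarged penalty $(1+\chi)\lambda$. The single-fit limits in Proposition 1 are the ones their equations suggest. They serve here as an intermediate step.

**Deleting observations.** Obuchi and Kabashima (2016) approximate cross-validation by holding the active set fixed. The closest rigorous results establish stability. Stephenson and Broderick (2020) give conditions under which all leave-one-out fits have the true support. Auddy et al. (2023) show, for the elastic net with $M$ proportional to $N$, that one deletion changes a sublinear number of variables. Xu et al. (2012) prove instability for worst-case data. The number of changed variables is used as a diagnostic by Rajaratnam et al. (2019) and Zhang et al. (2024). To our knowledge, neither the limit in Theorem 1 nor the threshold in Theorem 2 appears in this literature.

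**Resampling.** Intersecting or averaging selections is the idea behind Bolasso (Bach, 2008) and stability selection (Meinshausen and Bühlmann, 2010). Precise analyses such as Obuchi and Kabashima (2019) and Koriyama et al. (2024) treat the proportional regime, with samples that differ in a positive fraction of the observations. Broderick et al. (2020) ask how few deletions can overturn a conclusion. Theorem 2 answers that question for false selections in the present model.

**Techniques.** Our counting lemma adapts an argument from scenario optimization (Campi and Garatti, 2018; Garatti and Campi, 2022). The function $\omega$ below is the tail dependence coefficient of Hüsler and Reiss (1989). Gaussian interpolation is a standard tool in the study of chaos (Chatterjee, 2014).

### 1.3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ and $\bar\Phi$ for the standard Gaussian density and upper tail, and $P_{\mathcal E}$ for the orthogonal projector onto a subspace $\mathcal E$. An event holds *w.p.a.1* if its probability tends to one. It holds with overwhelming probability (*w.o.p.*) if its probability is $1-O(M^{-b})$ for every $b$. The constant $C$ depends only on the fixed parameters. We put $L=\log M$.

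For noise with second moment $\sigma^2>0$, let

$$
s(\ell)=\sigma^2+\sum_{i\in S}\min\{(x_i^0)^2,\ell^2\}.
$$

Since $s(\ell)/\ell^2$ decreases strictly from $\infty$ to $0$, there is a unique $\lambda_c>0$ with $\alpha\lambda_c^2=2s(\lambda_c)$.

**Assumption 1.**

- **A:** The entries of $A$ are i.i.d. standard Gaussian. The size $d\ge0$ and the vector $x^0_S$ are fixed.
- **B:** The $\xi_\mu$ are i.i.d. with a fixed law, independent of $A$, and $\mathbb E\xi_\mu^2=\sigma^2\in(0,\infty)$.
- **C:** $M/\log N\to\alpha\in(0,\infty)$, and $\lambda\in(0,\lambda_c)$ is fixed.

The condition $\lambda<\lambda_c$ is equivalent to $\alpha<\alpha_C:=2s(\lambda)/\lambda^2$. This expression reproduces the values in Table 1 of Okajima et al. (2023). Define

$$
\rho=1-\frac{\lambda}{\lambda_c},\qquad 
\bar x_i=\operatorname{sgn}(x_i^0)(|x_i^0|-\lambda_c)_+\ \ (i\in S),\qquad 
\varepsilon=\frac{y-A_S\bar x}{\sqrt{s(\lambda_c)}} .
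$$

The standardized residuals $\varepsilon_\mu$ are i.i.d. with $\mathbb E\varepsilon_\mu^2=1$.

## 2 Jackknife analysis

### 2.1 Outline of the derivation

Put $n=N-d$ and $c=2/\alpha$. Define $t$ by $2n\bar\Phi(t)=M$, so that $t^2/M\to c$.

In this subsection and in the proofs, we multiply $y$ and the estimators by $t^2/(M\lambda)$. This makes the penalty $t^2\|x\|_1$ and changes no support. The parameters $x^0,\sigma,\lambda,\lambda_c,\bar x$ are multiplied by the limiting factor $c/\lambda$, while $\rho$ and $\varepsilon$ keep their values. In these units $\lambda_c=c/(1-\rho)$ and $s(\lambda_c)=c/(1-\rho)^2$.

Call a deterministic sequence $(B,y)\in\mathbb R^{m\times d}\times\mathbb R^m$ *regular* if $m\le M$, $m/M\to1$, and

$$
B^{\mathsf T}B/M\to I,\qquad B^{\mathsf T}y/M\to x^0_S,\qquad \|y\|^2/M\to\|x^0\|^2+\sigma^2. \tag{1}
$$

We regress $y$ on the columns of $B$ and on independent columns $a_1,\dots,a_n\sim\mathcal N(0,I_m)$. The coefficients are $\hat x_S$ and $\hat x_1,\dots,\hat x_n$, the residual is $r=r(y)$, and $F=\{j:\hat x_j\neq0\}$. We set

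$$
\mathcal E=\operatorname{span}(B,y),\qquad \eta(r)=\tfrac12(\|r\|^2-t^2).
$$

**Proposition 1.** *For a regular sequence and large $M$, there are $\chi,x^*,r^*$, depending only on $(B,y)$, such that*

$$
y=(1+\chi)r^*+Bx^*,\qquad \|r^*\|=t,\qquad B^{\mathsf T}r^*\in t^2\,\partial\|x^*\|_1 . \tag{2}
$$

*They satisfy $1+\chi\to(1-\rho)^{-1}$, $x^*\to\bar x$, and $\sigma_{\min}([r^*,B])\ge\sqrt M/C$. Moreover:*

*(i) W.o.p., $\|r-r^*\|\le C$ and $|\eta(r)|\le C$.*

*(ii) Fix $\delta>0$, and let $q$ be deterministic with $\|q\|=t$ and $\|q-r^*\|\le1$. W.o.p.,*

$$
\{j:|a_j\cdot q|>t^2+\delta L\}\subseteq F\subseteq\{j:|a_j\cdot q|>t^2-\delta L\}.
$$

*(iii) W.o.p., $\|\hat x_S-x^*\|+\sum_{j=1}^n\hat x_j^2\le CL/\sqrt M$.*

*(iv) In probability, $|F|/M\to\rho$ and $\eta(r)\to\log\rho$.*

The derivation is in Supplementary Section A. The vector $x^*$ is a square-root Lasso estimator (Belloni et al., 2011) on the true support.

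We use two extensions without further comment. Limits in probability remain valid for random $(B,y)$ that are independent of the $a_j$ and satisfy (1) in probability, by passing to subsequences. Bounds that hold w.o.p. are uniform over families that satisfy (1) uniformly, by choosing the worst member at each size.

Part (ii) identifies the false positives up to a margin $o(L)$, which is enough for exponents. A fixed deletion moves the quantities $a_j\cdot r$ by only $O(1)$, and there the interaction among the false positives matters. We handle it by deriving a differential equation for the distance between two residuals.

### 2.2 Overlap of false positives

Define

$$
\omega(v)=\operatorname{erfc}\big(\sqrt{v/8}\big),\qquad H(v)=v-\rho\int_0^v\omega(u)\,du .
$$

Since $H'\ge1-\rho>0$, the function $H$ is an increasing bijection of $[0,\infty)$.

**Theorem 1 (A given deletion).** *Under Assumption 1, fix a finite set $D$, and define $v_D$ by*

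$$
H(v_D)=\frac2\alpha\sum_{\mu\in D}\varepsilon_\mu^2 . \tag{3}
$$

*Then, in probability, $|F|/M\to\rho$, $|F^D|/M\to\rho$, and*

$$
\frac{|F\cap F^D|}{|F|}-\omega(v_D)\to0 .
$$

Thus a deletion preserves the number of false positives to first order, but replaces about $\rho(1-\omega(v_D))M$ of them. For one observation with a small residual, the replaced fraction is approximately $|\varepsilon_\mu|/\sqrt{\pi\alpha(1-\rho)}$.

### 2.3 Threshold for removing false positives

For fixed $k\ge1$, let

$$
\mathcal I_k=\bigcap_{|D|\le k}F^D,\qquad \mathcal U_k=\bigcup_{|D|\le k}F^D .
$$

These sets are governed by unusually large residuals, so we need their tail.

**Assumption 2.** For some $\kappa\in(0,\infty)$, we have $u^{-2}\log\Pr(|\varepsilon_1|>u)\to-1/(2\kappa)$ as $u\to\infty$.

Gaussian noise gives $\kappa=1$. Bounded noise with $d\ge1$ gives $\kappa=1-\sigma^2/s(\lambda_c)$, because $\varepsilon_1$ is then a Gaussian variable of that variance plus a bounded variable.

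**Theorem 2 (All deletions).** *Under Assumptions 1 and 2, put $\gamma=\sqrt{1+2\alpha/\kappa}$.*

*(a) If $\alpha<2k(k+1)\kappa$, then $\mathcal I_k=\emptyset$ w.p.a.1. If $\alpha>2k(k+1)\kappa$, then in probability*

$$
\frac{\log|\mathcal I_k|}{\log M}\to1-\frac{2k}{\gamma-1}>0 .
$$

*(b) For every $\alpha$, in probability,*

$$
\frac{\log|\mathcal U_k|}{\log M}\to1+\frac{2k}{\gamma+1}.
$$

*(c) W.p.a.1, every fit with $|D|\le k$ selects all $i\in S$ with $|x_i^0|>\lambda_c$, and no $i\in S$ with $|x_i^0|<\lambda_c$.*

For Gaussian noise the thresholds are $\alpha=4,12,24,\dots$. They do not depend on the signal, the noise level, or $\lambda\in(0,\lambda_c)$.

**Corollary 1 (Support recovery by intersection).** *In the setting of Theorem 2, let $d\ge1$, $x_{\min}=\min_{i\in S}|x_i^0|$, and $\hat S_k=\bigcap_{|D|\le k}\operatorname{supp}(\hat x^D)$. Then $\Pr(\hat S_k=S)\to1$ if*

$$
2\Big(d+\frac{\sigma^2}{x_{\min}^2}\Big)<\alpha<2k(k+1)\kappa .
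$$

*If either inequality is strictly reversed, then $\Pr(\hat S_k=S)\to0$.*

Within the phase $\alpha<\alpha_C$, additional data can therefore defeat this procedure, by making some false positives too stable to remove.

## 3 Numerical examples

Table 1 evaluates the limits in one setting of Okajima et al. (2023): $x_S^0=(1,1,1)$, $\lambda=0.5$, and Gaussian noise with $\sigma^2=0.5$. Here $\alpha_C=10$. The entries come from the formulas; we have not run simulations. The exponents are measured against $\log M\approx\log\log N$, so convergence to them should be slow.

**Table 1.** Limits for single deletions. The surviving fraction is for an observation with $\varepsilon_\mu^2=1$.

| $\alpha$ | $\rho$ | Surviving fraction | Size of $\mathcal I_1$ | Size of $\mathcal U_1$ |
|---|---|---|---|---|
| 3 | 0.67 | 0.57 | $0$ | $M^{1.55}$ |
| 6 | 0.54 | 0.70 | $M^{0.23}$ | $M^{1.43}$ |
| 8 | 0.29 | 0.77 | $M^{0.36}$ | $M^{1.39}$ |

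At $\alpha=9$, intersection recovers $S$ with $k=2$. Bounded noise of the same variance leaves $\alpha_C$ and $\rho$ unchanged, but gives $\kappa=2/3$ and requires $k=3$.

## 4 Proofs

Realize the rows of $(A_S,\xi)$ as one infinite i.i.d. sequence, and condition on it. Almost surely, $(B,y)=(A_S,y)$ is regular.

### 4.1 Proof of Theorem 1

We first record two known results.

**Lemma 1 (Tibshirani and Taylor, 2012; Tibshirani, 2013).** *If the columns of $A$ are in general position, the Lasso solution is unique and its active columns are linearly independent. The residual $r(y)$ is the projection of $y$ onto $\{r:\|A^{\mathsf T}r\|_\infty\le t^2\}$, and so is 1-Lipschitz. For almost every $y$, its Jacobian is the projector onto the orthogonal complement of the active columns.*

General position holds almost surely here, since $B$ has full column rank and the $a_j$ are Gaussian.

**Lemma 2 (Gaussian interpolation; second-order Stein formula of Bellec and Zhang, 2021).** *Let $f:\mathbb R^m\to\mathbb R^m$ be Lipschitz. Let $z^\pm$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Then $\mathbb E[f(z^+)\cdot f(z^-)]$ is absolutely continuous in $\varrho\in[0,1]$, with derivative $\mathbb E\operatorname{tr}[\nabla f(z^+)\nabla f(z^-)^{\mathsf T}]$. For standard Gaussian $z$,*

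$$
\mathbb E\big(z\cdot f(z)-\operatorname{div}f(z)\big)^2=\mathbb E\|f(z)\|^2+\mathbb E\operatorname{tr}\big[(\nabla f(z))^2\big].
$$

The next three lemmas are proved in Supplementary Section B. In Lemmas 3 and 4, two regular problems share their Gaussian columns, possibly with some rows deleted. Their residuals $r,r'$ are padded with zeros in the deleted rows.

**Lemma 3.** *Let $V=\Pr_a(\max\{|a\cdot r|,|a\cdot r'|\}>t^2)$ for a fresh standard Gaussian vector $a$. Then $|F\cup F'|-nV=O_P(\sqrt M)$. For large $M$ and all $u\ge0$,*

$$
\Pr(nV>4M+u)\le2e^{-(M+u)/2}.
$$

**Lemma 4.** *If $\|r-r'\|=O_P(1)$, then $|F\cap F'|/M-\rho\,\omega(\|r-r'\|^2)\to0$ in probability.*

**Lemma 5.** *Let $g_j$, $j\in J$, be independent standard Gaussian vectors in $\mathbb R^{m'}$, where $|J|\le4M^2$ and $m'/M\to1$. Let $Q_I$ project onto the orthogonal complement of $\{g_j:j\in I\}$. Fix $b<1$. Uniformly over $I,I'\subseteq J$ of size at most $bM$,*

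$$
\operatorname{tr}(Q_IQ_{I'})=\frac{(M-|I|)(M-|I'|)}{M-|I\cap I'|}+o_P(M).
$$

The main step is the following response formula.

**Lemma 6.** *Let $(B,y)$ be regular with $m=M$. Let $\Delta$ be deterministic, with $\|\Delta\|^2\to U<\infty$ and $\|P_{\mathcal E}\Delta\|\to0$. Then, in probability,*

$$
H\big(\|r(y+\Delta)-r(y)\|^2\big)\to(1-\rho)^2U .
$$

*Proof.* The case $U=0$ follows from Lemma 1, so let $U>0$.

We begin with random perturbations. For $u\in[0,U]$, take $z^\pm$ as in Lemma 2 with $\varrho=1-u/(2U)$, independent of the columns. Put

$$
y^\pm=y+\sqrt{U/M}\,z^\pm,\qquad r^\pm=r(y^\pm),\qquad R(u)=\mathbb E_z\|r^+-r^-\|^2 .
$$

The expectation holds the columns fixed. We have $y^+-y^-\sim\mathcal N(0,uI/M)$, so $R(u)\le u$. Let $P^\pm$ be the Jacobians of $r$ at $y^\pm$. Lemma 2 gives

$$
R'(u)=M^{-1}\mathbb E_z\operatorname{tr}(P^+P^-)\in[0,1]. \tag{4}
$$

Fix $u>0$. As a function of $(z^+,z^-)$, the distance $\|r^+-r^-\|$ is $O(M^{-1/2})$-Lipschitz. The Gaussian Poincaré inequality gives $\|r^+-r^-\|^2=R(u)+o_P(1)$. By Proposition 1(iv) and Lemma 4,

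$$
|F^\pm|/M=\rho+o_P(1),\qquad |F^+\cap F^-|/M=\rho\,\omega(R(u))+o_P(1). \tag{5}
$$

Let $\mathcal E'=\operatorname{span}(B,y^+,y^-)$, and condition on $z^\pm$ and on all $P_{\mathcal E'}a_j$. This determines the set

$$
J=\{j:\max_\pm|a_j\cdot r^{*\pm}|>t^2-L\},
$$

where $r^{*\pm}$ are the vectors in (2) for $y^\pm$. W.p.a.1, $J$ contains $F^\pm$ by Proposition 1(ii), and $|J|\le4M^2$ by (14) below. The vectors $g_j=P_{\mathcal E'^\perp}a_j$ remain independent standard Gaussians. Each $P^\pm-Q_{F^\pm}$ is a projector of rank at most $d+2$. Hence Lemma 5 and (5) give

$$
\frac{\operatorname{tr}(P^+P^-)}M=\frac{(1-\rho)^2}{1-\rho\,\omega(R(u))}+o_P(1).
$$

Both sides are bounded, so the error tends to zero in mean. By (4), $H'(R(u))R'(u)\to(1-\rho)^2$ in mean. Integrating over $u$, with dominated convergence, gives $H(R(U))\to(1-\rho)^2U$. At $u=U$ we therefore have

$$
H(\|r^+-r^-\|^2)\to(1-\rho)^2U. \tag{6}
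$$

It remains to replace $(y^+,y^-)$ by $(y,y+\Delta)$. Choose an orthogonal map $O$, depending only on $z^\pm$, that sends the Gram–Schmidt basis of $(B,y^+,y^--y^+)$ to that of $(B,y,\Delta)$. Then $OB=B$.

By (1) and $\sigma>0$, the singular values of $[B,y]$ are of order $\sqrt M$. The inner products of $y^\pm-y$ with the columns of $[B,y]$, and with each other, are $O_P(1)$. Also $\|y^--y^+\|^2\to U$. It follows that

$$
\|Oy^+-y\|\to0,\qquad \|Oy^--y-\Delta\|\to0
$$

in probability. By rotational invariance of the $a_j$, the distance $\|r(Oy^+)-r(Oy^-)\|$ has the same law as $\|r^+-r^-\|$. The claim follows from (6) and Lemma 1. ∎

We now prove Theorem 1. The data with the rows in $D$ deleted are regular, so Proposition 1(iv) gives the limits of $|F|/M$ and $|F^D|/M$. Define vectors supported on $D$ by

$$
\Delta_\mu=-(y-B\bar x)_\mu,\qquad \Delta'_\mu=-(y-A\hat x^D)_\mu\qquad(\mu\in D).
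$$

For the response $y+\Delta'$, the vector $\hat x^D$ has zero residual on $D$ and satisfies the optimality conditions of the full problem. Its padded residual is thus $r^D=r(y+\Delta')$.

The rows of the $a_j$ in $D$ are independent of $\hat x^D$. Given $\hat x^D$, the sum $\sum_j\hat x_j^Da_{\mu j}$ is therefore centered Gaussian with variance $\sum_j(\hat x_j^D)^2$. Proposition 1(iii) now gives $\|\Delta'-\Delta\|\to0$ in probability.

The rows of $(B,y)$ in $D$ stay bounded, so $\|P_{\mathcal E}\Delta\|\to0$. Also $(1-\rho)^2\|\Delta\|^2\to c\sum_{\mu\in D}\varepsilon_\mu^2$. Lemmas 1 and 6 give $\|r^D-r\|^2\to v_D$, and Lemma 4 completes the proof. ∎

### 4.2 Proof of Theorem 2

By Assumption 2 and the Borel–Cantelli lemma, all entries of $(B,y)$ are eventually bounded by $C\sqrt L$, almost surely. The deleted data sets then satisfy (1) uniformly over $|D|\le k$. From (2),

$$
(r_\mu^*)^2=c\,\varepsilon_\mu^2+o(L)\quad\text{uniformly in }\mu. \tag{7}
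$$

The next two lemmas are proved in Supplementary Section B.

**Lemma 7.** *Let $r^{*D}$ be the vector in (2) for the deleted data, and let $q^D=t\,r^*_{D^c}/\|r^*_{D^c}\|$. Then $\|q^D-r^{*D}\|\le CL/\sqrt M$ for all $|D|\le k$.*

**Lemma 8.** *Let $X_\mu=-r_\mu^*z_\mu-(r_\mu^*)^2/2$, where $z$ is standard Gaussian, and put $p_\pm=(\gamma\pm1)/2$. The following hold almost surely, for either choice of sign.*

*(a) If $0<p<p_\pm$, then $\sum_\mu\mathbb E_ze^{\pm pX_\mu}\le M^{1+o(1)}$.*

*(b) If $0<x<1/p_\pm$, then eventually $\sum_\mu\Pr_z(\pm X_\mu>xL)\ge M^{b}$ for some $b>0$.*

**Reduction to independent variables.** Flip the sign of each column so that $a_j\cdot r^*\ge0$, and put $\zeta_j=a_j\cdot r^*-t^2$. We can write

$$
a_j=r^*+z_j+t^{-2}(\zeta_j-z_j\cdot r^*)\,r^*,
$$

where the $z_j$ are independent standard Gaussian vectors, independent of all the $\zeta_j$. Define $X_{\mu j}$ from $z_j$ as in Lemma 8. By (12) below, $\#\{j:\zeta_j>bL\}$ is binomial with mean $(1+o(1))M^{1-b}$. Hence, w.p.a.1,

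$$
\#\{j:\zeta_j>bL\}=\begin{cases}M^{1-b+o(1)},&b<1,\\0,&b>1.\end{cases} \tag{8}
$$

Fix $\delta>0$. By Lemma 7 and a union bound, Proposition 1(ii) holds with $q=q^D$ for all $|D|\le k$ at once. Pad $q^D$ with zeros. W.o.p., $\max_j\|a_j\|\le C\sqrt M$, so $|a_j\cdot(q^D-r^*)|\le C\sqrt{ML}$. Columns with $\zeta_j<-M^{0.6}$ are therefore never selected.

W.p.a.1 there are at most $\exp(2M^{0.6})$ other columns. All of them have $\zeta_j\le2L$ and, by a Gaussian union bound, $|z_j\cdot r^*|\le M^{0.9}$. Uniformly over these columns and over $D$,

$$
a_j\cdot q^D=\frac{t^2+\zeta_j-\sum_{\mu\in D}a_{\mu j}r_\mu^*}{\sqrt{1-\|r_D^*\|^2/t^2}}
=t^2+\zeta_j+\sum_{\mu\in D}X_{\mu j}+o(1).
$$

Thus, w.p.a.1, for all these columns and all $|D|\le k$,

$$
\zeta_j+\sum_{\mu\in D}X_{\mu j}>2\delta L
\ \Longrightarrow\ j\in F^D\ \Longrightarrow\ 
\zeta_j+\sum_{\mu\in D}X_{\mu j}>-2\delta L. \tag{9}
$$

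Fix $b\in\mathbb R$ and $0<x<1/p_\pm$. Lemma 8(b), Chernoff's bound and (8) show that, w.p.a.1,

$$
\text{every }j\text{ with }\zeta_j>bL\text{ has at least }k\text{ rows with }\pm X_{\mu j}>xL. \tag{10}
$$

**Part (a).** Take $0<x<1/p_-$ and $j\in\mathcal I_k$. By (9) with $D=\emptyset$, we have $\zeta_j>-2\delta L$. Deleting the $k$ rows supplied by (10) then forces $\zeta_j>(kx-2\delta)L$. Let $x\uparrow1/p_-$ and $\delta\downarrow0$. By (8), the set $\mathcal I_k$ is empty w.p.a.1 if $k>p_-$, and has size at most $M^{1-k/p_-+o_P(1)}$ otherwise.

Conversely, suppose $k<p_-$. Take $x>1/p_-$ and $\delta$ with $kx+2\delta<1$, and choose $p\in(1/x,p_-)$. Lemma 8(a) gives

$$
\Pr\big(\min_\mu X_{\mu j}<-xL\big)\le M^{1-px+o(1)}\to0 .
$$

By (9), all but a vanishing fraction of the columns with $\zeta_j>(kx+2\delta)L$ lie in $\mathcal I_k$. Equation (8) gives the matching lower bound.

Finally, $p_-^2+p_-=\alpha/(2\kappa)$. So $k>p_-$ is equivalent to $\alpha<2k(k+1)\kappa$.

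**Part (b).** Take $0<x<1/p_+$. By (9) and (10), every column with $\zeta_j>(2\delta-kx)L$ lies in $\mathcal U_k$. This gives $|\mathcal U_k|\ge M^{1+k/p_+-o_P(1)}$.

For the upper bound, let $W_j=\max_{|D|\le k}\sum_{\mu\in D}X_{\mu j}$, which is independent of $\zeta_j$. For $1<p<p_+$, equation (12), Jensen's inequality and independence over $\mu$ give

$$
\mathbb E\,\#\{j:\zeta_j+W_j>-2\delta L\}\le CM^{1+2\delta}\,\mathbb Ee^{W_1}
\le CM^{1+2\delta}\Big(1+\sum_\mu\mathbb Ee^{pX_{\mu1}}\Big)^{k/p}. \tag{11}
$$

Apply Lemma 8(a), (9) and Markov's inequality. Then let $p\uparrow p_+$ and $\delta\downarrow0$.

**Part (c).** Proposition 1(iii) and a union bound give $\hat x_S^D\to\bar x$ uniformly in $D$. This covers $|x_i^0|>\lambda_c$. For a column $b_i$ of $B$, equations (1) and (2) give $b_i\cdot r^{*D}/t^2\to(x_i^0-\bar x_i)/\lambda_c$ uniformly. By Proposition 1(i), $b_i\cdot r^D/t^2$ has the same limit. If $|x_i^0|<\lambda_c$, this limit has modulus less than one, so $i$ is not selected. ∎

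### 4.3 Proof of Corollary 1

We have $\lambda_c<x_{\min}$ if and only if $\alpha x_{\min}^2>2s(x_{\min})=2(\sigma^2+dx_{\min}^2)$. The same equivalence holds with both inequalities reversed. Now apply Theorem 2(a) and (c). ∎

## 5 Conclusion

At logarithmic sample size, the false positives of the Lasso are stable in number but not in identity. One observation changes a positive fraction of them, and a bounded number of deletions can remove any one of them. True variables above $\lambda_c$ survive all such deletions. The results do not cover noiseless data, $\lambda=0$, or the boundary $\alpha=2k(k+1)\kappa$. Another open direction is to let $k$ and $M/\log N$ grow together.

# Supplementary Materials

## A Detailed derivation of Proposition 1

This section uses Lemmas 1–3, none of which depends on Proposition 1.

We start with two exact Gaussian formulas. For a fixed $r\neq0$ with $\eta=\eta(r)$, and $a$ standard Gaussian,

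$$
2n\Pr(a\cdot r-t^2\in d\zeta)=\nu M\frac{t}{\|r\|}\exp\Big(\eta-\zeta-\frac{(\zeta-2\eta)^2}{2\|r\|^2}\Big)d\zeta, \tag{12}
$$

where $\nu=\phi(t)/(t\bar\Phi(t))\to1$. For another vector $r'$, put $v=\|r-r'\|^2$ and $e=r\cdot(r'-r)=\eta(r')-\eta(r)-v/2$. Given $a\cdot r=t^2+\zeta$,

$$
a\cdot r'-t^2\sim\mathcal N\Big(\zeta+\frac{t^2+\zeta}{\|r\|^2}\,e,\ \ v-\frac{e^2}{\|r\|^2}\Big). \tag{13}
$$

**Construction of $r^*$.** Let $x(\ell)$ be the Lasso for $(B,y)$ with penalty $M\ell$. By (1), locally uniformly in $\ell$, it converges to the soft thresholding of $x_S^0$ at $\ell$, and $\|y-Bx(\ell)\|^2/M\to s(\ell)$.

The function $s(\ell)-\ell^2/c$ changes sign at $\lambda_c$. Hence the equation $\|y-Bx(\ell)\|=M\ell/t$ has a root for large $M$, and a root $\ell$ nearest to $\lambda_c$ converges to $\lambda_c$. Set

$$
x^*=x(\ell),\qquad 1+\chi=M\ell/t^2,\qquad r^*=(y-Bx^*)/(1+\chi).
$$

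This gives (2) and the stated limits. The singular value bound holds because $\sigma>0$ makes the limiting Gram matrix of $[B,y]$ nonsingular.

For parts (i) and (iii), flip signs so that $a_j\cdot r^*=t^2+\zeta_j\ge0$, and put $g_j=P_{\mathcal E^\perp}a_j$. The component of $a_j$ orthogonal to $r^*$ is standard Gaussian and independent of $\zeta_j$. By (12), Chernoff bounds and $n\le e^{CM}$, w.o.p.

$$
\max_j\zeta_j\le L^2,\qquad \#\{j:\zeta_j>-L\}\le2M^2,\qquad \max_j\|a_j\|\le C\sqrt M. \tag{14}
$$

**Part (i).** The quantity $n\Pr_a(|a\cdot r|>t^2)$ increases with $\eta(r)$. By (12), it exceeds $4M$ at $\eta(r)=2$ for large $M$. Lemma 3, applied to two identical fits, gives $\eta(r)\le2$ w.o.p.

Next we construct a feasible point near $r^*$. For a constant $\theta>0$, put

$$
b_j=(1-\theta/t^2)\zeta_j-\theta,\qquad \psi(u)=\mathbb E(u+Z)_+^2,\quad Z\sim\mathcal N(0,1).
$$

By (12), $\mathbb E\sum_j\psi(b_j)\le C_0Me^{-\theta}$ for large $M$, with an absolute constant $C_0$. Fix $\theta$ so that this is at most $M/8$. The summands with $\zeta_j\le L^2$ are at most $CL^4$. Bernstein's inequality and (14) give $\sum_j\psi(b_j)\le M/4$ w.o.p. Condition on such values of the $\zeta_j$.

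Let $G$ have columns $g_j$. Gordon's comparison inequality (Gordon, 1988, Lemma 3.1, integrated over the threshold) states that for a compact set $T$ of unit vectors,

$$
\mathbb E\min_{p\in T}\big(\|Gp\|-b\cdot p\big)\ge\mathbb E\|g\|-\mathbb E\max_{p\in T}\,p\cdot(z+b),
$$

where $g\in\mathcal E^\perp$ and $z\in\mathbb R^n$ are standard Gaussian. Take $T$ to be the nonnegative unit vectors. The maximum is at most $\|(z+b)_+\|$, so the right side is at least

$$
\sqrt{m-d-2}-\Big(\sum_j\psi(b_j)\Big)^{1/2}\ge\sqrt M/3 .
$$

The minimum is 1-Lipschitz in $G$, and hence is positive w.o.p. By the minimax theorem,

$$
\min_{w\in\mathcal E^\perp,\ \|w\|\le1}\ \max_j\,(b_j+g_j\cdot w)=\max_{p\ge0,\ \sum p_j=1}\big(b\cdot p-\|Gp\|\big)\le0 .
$$

For a minimizing $w$, let $\tilde r=(1-\theta/t^2)r^*+w$. Then $\|B^{\mathsf T}\tilde r\|_\infty\le t^2$, and

$$
-t^2<-\|a_j\|\le a_j\cdot\tilde r=t^2+b_j+g_j\cdot w\le t^2 .
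$$

So $\tilde r$ is feasible. Since $w\perp\mathcal E$, Lemma 1 gives

$$
\|y-r\|^2\le\|y-\tilde r\|^2\le\|y-r^*\|^2+C.
$$

On the other hand, (2) implies $y-r^*=\chi r^*+Bx^*$ and $Bx^*\cdot(r-r^*)\le0$. Therefore

$$
\|y-r\|^2-\|y-r^*\|^2\ge(1+\chi)\|r-r^*\|^2-2\chi\,\eta(r).
$$

Since $\eta(r)\le2$ and $\chi$ has a positive limit, both bounds in (i) follow. The same proof applies with $n-1$ Gaussian columns.

**Part (ii).** Let $r^{(j)}$ be the residual computed without column $j$. It is independent of $a_j$. By uniqueness, $j\in F$ if and only if $|a_j\cdot r^{(j)}|>t^2$. Let $\mathcal G$ be the event that $r^{(j)}$ satisfies (i). On $\mathcal G$, the quantities $v$ and $e$ in (13) are bounded for the pair $q,r^{(j)}$, in either order.

Given $a_j\cdot q=t^2+\zeta$ with $\zeta>\delta L$, the variable $a_j\cdot r^{(j)}-t^2$ then has mean at least $\zeta/2$ and bounded variance. Since $2n\Pr(a_j\cdot q>t^2)=M$, the expected number of violations of the first inclusion is at most

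$$
Me^{-\delta^2L^2/C}+M\Pr(\mathcal G^c).
$$

Given instead $a_j\cdot r^{(j)}=t^2+\zeta$ with $\zeta>0$, the variable $a_j\cdot q-t^2$ has mean at least $-C$ and bounded variance on $\mathcal G$. The expected number of violations of the second inclusion is at most

$$
CMe^{-\delta^2L^2/C}+\mathbb E\big[n\Pr\nolimits_a(|a\cdot r^{(j)}|>t^2);\ \mathcal G^c\big].
$$

By Lemma 3 and the Cauchy–Schwarz inequality, the last term is at most $CM\Pr(\mathcal G^c)^{1/2}$. Both expectations vanish faster than any power of $M$.

**Part (iii).** By (i) and (14), $a_j\cdot r\ge-C\sqrt M>-t^2$, so all $\hat x_j\ge0$. By (ii), $F\subseteq\{j:\zeta_j>-L\}$. A union bound over this set gives, w.o.p.,

$$
\|P_{\mathcal E}a_j-r^*\|\le L,\qquad \|g_j\|^2\ge M/2,\qquad |g_i\cdot g_j|\le L\sqrt M\quad(i\ne j).
$$

By (2),

$$
\sum_j\hat x_ja_j=\chi r^*+B(x^*-\hat x_S)+(r^*-r). \tag{15}
$$

Put $\Lambda=\sum_j\hat x_j$. Projecting (15) onto $\mathcal E$ and using the singular value bound gives

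$$
|\Lambda-\chi|+\|\hat x_S-x^*\|\le C(1+\Lambda L)/\sqrt M .
$$

Hence $\Lambda\le C$, and the right side is at most $CL/\sqrt M$. Projecting (15) onto $\mathcal E^\perp$ gives $\frac M2\sum_j\hat x_j^2\le C+\Lambda^2L\sqrt M$. This proves (iii). Substituting back into (15), we also obtain

$$
\Big\|\sum_j\hat x_ja_j-\chi r\Big\|\le CL. \tag{16}
$$

**Part (iv).** Let $y'=y+M^{-3/4}z$ with an independent standard Gaussian $z$, and mark the quantities for $y'$ with primes. Apply the second identity of Lemma 2 to $f(z)=M^{3/4}(r'-r)$. Its right side is at most $2M$, and $\operatorname{div}f=m-|F'|+O(1)$. Therefore

$$
1-|F'|/M=M^{-1/4}z\cdot(r'-r)+o_P(1). \tag{17}
$$

By independence and (i), $z\cdot(r-r^*)=O_P(1)$. Given $z$, the vector $r'-r'^*$ is bounded w.o.p., and its law is invariant under the rotations that fix $\operatorname{span}(B,y')$ pointwise. The projection of $z$ onto this span is $O_P(1)$, and $\|z\|=O_P(\sqrt M)$. So $z\cdot(r'-r'^*)=O_P(1)$ as well.

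By (i) and Lemma 1, $\|r'^*-r^*\|=O_P(1)$. By (2),

$$
P_{\mathcal E^\perp}(r'^*-r^*)=M^{-3/4}P_{\mathcal E^\perp}z/(1+\chi').
$$

Since $\|P_{\mathcal E}z\|=O_P(1)$, these estimates give $z\cdot(r'-r)=(1-\rho+o_P(1))M^{1/4}$. Thus $|F'|/M\to\rho$ by (17). Lemma 3, (12) and (i) give $|F'|/M=\exp\eta(r')+o_P(1)$, so $\eta(r')\to\log\rho$.

Finally, $r'$ is feasible, so $\sum_j\hat x_ja_j\cdot(r'-r)\le0$. By (16),

$$
\eta(r')-\eta(r)=r\cdot(r'-r)+\tfrac12\|r'-r\|^2\le CL\|r'-r\|+\tfrac12\|r'-r\|^2 .
$$

The right side tends to zero, because $\|r'-r\|=O_P(M^{-1/4})$. The same bound holds with the two fits exchanged. Hence $\eta(r)\to\log\rho$, and Lemma 3 with (12) gives $|F|/M\to\rho$. ∎

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 3

Let $K=|F\cup F'|\le2M$. By uniqueness, $F\cup F'=I$ holds exactly when two conditions are met. The two fits restricted to $B$ and the columns in $I$ together use all of $I$, and no other column violates the constraint at either residual. Therefore

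$$
\Pr(K=k,\ V\in dv)=\binom nk(1-v)^{n-k}\pi_k(dv),
$$

where, with $t$ held fixed, the measures $\pi_k$ do not depend on $n$. The same formula with $n'\ge2M$ columns has total mass one, so

$$
\mathbb E\Big[\binom{n'}K\binom nK^{-1}(1-V)^{n'-n}\Big]=1 .
$$

Take $n'=\lfloor(1+\theta)n\rfloor$ with $|\theta|\le1/2$. Since $M^2/n\to0$, for large $M$,

$$
\mathbb E\big[(1+\theta)^K(1-V)^{\theta n}\big]\le2 .
$$

The choice $\theta=-1/2$ gives $\mathbb Ee^{nV/2}\le2\cdot4^M$, and Markov's inequality gives the tail bound. For $\theta=\pm M^{-1/2}$, the integrand equals $\exp(\theta(K-nV)+O(1))$ on the event $nV\le4M$. This gives $K-nV=O_P(\sqrt M)$. ∎

### B.2 Proof of Lemma 4

Apply Lemma 3 to the pair and to each fit alone. Inclusion–exclusion gives

$$
|F\cap F'|=2n\Pr\nolimits_a(a\cdot r>t^2,\ |a\cdot r'|>t^2)+o_P(M).
$$

Both $\eta(r)$ and $\eta(r')$ tend to $\log\rho$. Use (12), (13) and dominated convergence. Uniformly for bounded $v=\|r-r'\|^2$, the first term divided by $M$ approaches

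$$
\rho\int_0^\infty e^{-\zeta}\Pr\big(\zeta-\tfrac v2+\sqrt vZ>0\big)\,d\zeta
=\rho\,\mathbb E\min\{1,e^{\sqrt vZ-v/2}\}=2\rho\,\bar\Phi(\sqrt v/2).
$$

This equals $\rho\,\omega(v)$. ∎

### B.3 Proof of Lemma 5

Fix $I,I'$ and condition on $g_j$ for $j\in I$. The range $\mathcal H$ of $Q_{I\cap I'}$ has dimension $h=m'-|I\cap I'|\ge(1-b)M/2$, and contains the range of $Q_I$. The range of $Q_{I'}$ is a uniformly distributed subspace of $\mathcal H$ of dimension $m'-|I'|$. The conditional mean of the trace is thus $(m'-|I|)(m'-|I'|)/h$.

For a fixed projector $Q$, the map $O\mapsto\operatorname{tr}(Q_IOQO^{\mathsf T})$ on $SO(\mathcal H)$ is $2\sqrt{m'}$-Lipschitz in the Hilbert–Schmidt norm. An $\ell$-Lipschitz function of a Haar element of $SO(h)$ deviates from its mean by $u$ with probability at most $2e^{-(h-2)u^2/(24\ell^2)}$ (Meckes, 2019, Theorem 5.17). A deviation $\delta M$ therefore has probability at most $2e^{-\delta^2M^2/C}$. There are at most $e^{CML}$ pairs $(I,I')$, so a union bound finishes the proof. ∎

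### B.4 Proof of Lemma 7

Write $u=r^*_{D^c}$, $u'=r^{*D}$ and $\tilde B=B_{D^c}$. Let $\chi',x'$ be the remaining quantities in (2) for the deleted data. Then

$$
(1+\chi)(u-u')+(\chi-\chi')u'+\tilde B(x^*-x')=0. \tag{18}
$$

The singular value bound for $[u',\tilde B]$ gives

$$
|\chi-\chi'|+\|x^*-x'\|\le C\|u-u'\|/\sqrt M .
$$

Taking the inner product of (18) with $u-u'$ gives

$$
\Big(1+\frac{\chi+\chi'}2\Big)\|u-u'\|^2=\frac{\chi-\chi'}2\|r_D^*\|^2-(x^*-x')\cdot\tilde B^{\mathsf T}(u-u').
$$

We have $\|r_D^*\|^2\le CL$ and $\|\tilde B^{\mathsf T}u-B^{\mathsf T}r^*\|\le CL$. Monotonicity of the subdifferential gives $(x^*-x')\cdot(B^{\mathsf T}r^*-\tilde B^{\mathsf T}u')\ge0$. The right side is therefore at most $CL\|u-u'\|/\sqrt M$, so $\|u-u'\|\le CL/\sqrt M$. Finally, $\|q^D-u\|=t-\|u\|\le CL/\sqrt M$. ∎

### B.5 Proof of Lemma 8

Note that $p_\pm^2\mp p_\pm=(\gamma^2-1)/4=1/(c\kappa)$.

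For (a), we have $\mathbb E_ze^{\pm pX_\mu}=\exp((p^2\mp p)(r_\mu^*)^2/2)$, and $p^2\mp p<1/(c\kappa)$. Assumption 2 gives $\mathbb Ee^{\theta\varepsilon_1^2/2}<\infty$ for $\theta<1/\kappa$. The bound follows from (7) and the strong law of large numbers.

For (b), put $a=x/\gamma<x$. Then

$$
1-\frac a{c\kappa}-\frac{(x\pm a)^2}{4a}=1-xp_\pm>0. \tag{19}
$$

Fix a small $\delta>0$. By Assumption 2, the number of rows with $2aL<c\varepsilon_\mu^2\le2(a+\delta)L$ is binomial with mean $M^{1-a/(c\kappa)+o(1)}$. This exponent is positive by (19). By Chernoff's bound and the Borel–Cantelli lemma, the number is eventually at least half its mean, almost surely. For each such row, (7) gives

$$
\Pr\nolimits_z(\pm X_\mu>xL)=\bar\Phi\Big(\frac{xL\pm(r_\mu^*)^2/2}{|r_\mu^*|}\Big)\ge M^{-(x\pm a)^2/(4a)-O(\delta)-o(1)} .
$$

Sum over these rows, use (19), and take $\delta$ small. ∎
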